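\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sS}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathsf r}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\hLC}{\widehat{\mathrm{LC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Precise Learning Curves for Dot-Product Kernel Regression\\ Beyond Polynomial Scaling and with Deterministic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of kernel ridge regression on the sphere in $\mathbb R^d$ is described by a closed-form learning curve with multiple descents. Existing proofs are confined to polynomial sample sizes $m\le d^{O(1)}$, and they restrict both the kernel and the label function. We prove the formula for every dot-product kernel, every ridge $\lambda\ge0$, every deterministic square-integrable label function and every $m\le e^{cd}$. The relative error is $m^{-1/2+\tau}$, for any $\tau>0$, times a fixed power of the factor by which the formula itself amplifies noise. The exponent $1/2$ is optimal. In this generality one term of the formula must be replaced by an empirical average, and we identify that term. For a H\"older kernel with a fixed positive ridge, the result holds uniformly over all sample sizes, with an additional error $e^{-cd}$. The method also covers deep convolutional kernels, and it gives the Marchenko--Pastur law for spherical harmonics of unrestricted degree.
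\end{abstract}

\section{Introduction}
A learning curve tells us how much a larger training set will help, so it is most useful when it stays valid over a wide range of sample sizes. For kernel ridge regression, statistical physics supplies a candidate for the whole curve, in terms of the kernel's eigenvalues and the coefficients of the label function \cite{sollich,bcp,simon}. It is the curve one would obtain if the eigenfunctions were independent Gaussians. They are not, and the dot-product kernel on the sphere has become the standard setting in which to ask whether the prediction is nevertheless correct.

Ghorbani et al.\ \cite{gmmm} computed the test error when $m$ lies strictly between consecutive powers of $d$. Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{xiao} treated the critical scalings $m\propto d^r$; see also \cite{mis,hulu}. Their theorem concerns the error averaged over isotropic random labels, and they asked whether it holds for deterministic ones.

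The strongest result we know of is due to Misiakiewicz and Saeed \cite{ms}. For polynomial $m$ they allow deterministic labels and obtain, with high probability, the relative error
\[
\widetilde O\Big(\sqrt{d^{r-1}/m}+\sqrt{m/d^{r+1}}\Big),
\]
where $r$ is the integer closest to $\log m/\log d$. This bound never falls below $d^{-1/2}$, and it is relative to the test error plus the noise variance. Their theorem for the sphere assumes moment bounds on the label function. It also assumes that both the kernel and the label function keep a constant share of their mass above a fixed degree, which excludes smooth targets. For smooth targets, Lu et al.\ \cite{llxh} determine the error up to constant factors. Optimal rates are known for features with strongly concentrated quadratic forms \cite{cm,cheng,mami}, which spherical harmonics of higher degree do not have.

The precise results for the sphere split the kernel into low, critical and high degrees, with constants that depend on the critical degree. In this paper we avoid that splitting. We use only the symmetry of the sphere and one delocalization inequality, which holds for every spectrum and every sample size.

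\subsection{Contributions}
For inputs drawn uniformly from the sphere, we prove the following.
\begin{enumerate}
\item The Gram matrix of degree-$r$ spherical harmonics obeys the Marchenko--Pastur law with no relation imposed between $r$ and $d\ge3$ (Theorem~\ref{thm:mp}).
\item The learning curve, with one empirical term, holds for all kernels, ridges and label functions in $L^2$ when $m\le e^{cd}$, at the rate $m^{-1/2+\tau}$ (Theorem~\ref{thm:main}). In particular, the formula of \cite{xiao} holds for deterministic labels with no added hypothesis (Corollary~\ref{cor:det}).
\item With a fixed positive ridge, the range extends to doubly exponential $m$, and to all $m$ for H\"older kernels (Corollary~\ref{cor:all}).
\item The first range of Theorem~\ref{thm:main} also holds for convolutional kernels of any depth (Theorem~\ref{thm:cnn}).
\end{enumerate}
We do not treat ridgeless regression with more than $e^{cd}$ samples.

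\section{Notation and Setup}
Let $d,m\ge3$, and let $\sS_{d-1}\subset\mathbb R^d$ be the unit sphere with its uniform probability measure $\sigma$. We write $\|\cdot\|_q$ for the $L^q(\sigma)$ norm, and $\|\cdot\|$ for the $L^2$, Euclidean or operator norm. The spherical harmonics of degree $k$ form a space of dimension $N_k=N(d,k)$ with orthonormal basis $Y_k$, and $f_k$ is the projection of $f$ onto this space. Let $P_k$ be the Legendre polynomial in $d$ dimensions, with $P_k(1)=1$. Every continuous positive semidefinite dot-product kernel has the form
\[
K(x,x')=h(x^\top x'),\qquad h=\sum_{k\ge0}\hat h_k^2P_k,\qquad h(1)=\sum_k\hat h_k^2<\infty .
\]
Its eigenvalue in degree $k$ is $\sigma_k^2=\hat h_k^2/N_k$. The coefficients may vanish, and they may depend on $d$ and $m$ in any way. Subscripts as in $N_{\le k}$ and $\hat h^2_{>k}$ denote sums over degrees.

The training inputs $X=(x_1,\dots,x_m)$ are iid with law $\sigma$. The labels are $f(x_i)+\epsilon_i$, where $f\in L^2$ is deterministic. The noise is independent of $X$ and centered, with covariance $\sigma_\epsilon^2I$. The predictor and its test error are
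\[
\hat f=K(\cdot,X)\big(K(X,X)+\lambda\big)^{-1}\big(f(X)+\epsilon\big),\qquad \Err=\E_\epsilon\|\hat f-f\|^2 .
\]
Here $\lambda\ge0$. When $\lambda=0$ we assume that $K$ has rank greater than $m$.

\section{Delocalization and Marchenko--Pastur Distribution}
Let $L$ be an operator that multiplies degree $k$ by $L_k\in[0,1]$, with $\Tr L=\sum_kN_kL_k\le m$. If $u=L^{1/2}u_0$ and $\|u_0\|=1$, the addition theorem gives $\|u\|_\infty^2\le\Tr L\le m$. Hence
\begin{equation}\label{eq:epsq}
\eps_q(L):=m^{1/q-1/2}\,\|L^{1/2}\|_{L^2\to L^q}\le(\Tr L/m)^{1/2-1/q}\le1\qquad(q\ge2).
\end{equation}
When $\eps_q$ is small, no such $u$ can concentrate on a set of measure $1/m$. In high dimension this is always the case.

\begin{lemma}\label{lem:deloc}
The following bounds hold for every $L$ as above.
\begin{enumerate}
\item[(a)] Let $\tau\in(0,1/4]$ and $q=16/\tau$. There is $c=c(\tau)>0$ such that $\eps_q(L)\le2m^{-1/2+3\tau/4}$ whenever $m\le e^{cd}$.
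\item[(b)] For each $c>0$ there are $q\ge4$ and $C,c'>0$ such that $\eps_q(L)\le Ce^{-c'd}$ whenever $m\ge e^{cd}$.
\end{enumerate}
\end{lemma}

Our first application concerns the spectrum of the Gram matrix. Let $\mu_\alpha$ be the Marchenko--Pastur distribution with ratio $\alpha$ and mean one. Let $Y_r(X)$ be the $m\times N_r$ matrix with rows $Y_r(x_i)^\top$.

\begin{theorem}\label{thm:mp}
Consider any sequence $(d,r,m)$ with $d\ge3$, $m\to\infty$ and $N(d,r)/m\to\alpha\in(0,\infty)$. Then the empirical spectral distribution of $\frac1mY_r(X)^\top Y_r(X)$ converges weakly to $\mu_\alpha$, in probability.
\end{theorem}

For fixed $r$ this is proved in \cite{xiao,mis,luyau}. Here $r$ may grow at any speed, and $d$ may stay fixed. By contrast, for tensor features built from iid Gaussian coordinates, the law fails once $r\asymp\sqrt d$ \cite{yaskov,xie}. A Euclidean analogue of the fixed-$d$ case was predicted in \cite{sg}.

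\begin{proof}[Sketch of Proof]
Each diagonal entry of the resolvent is the reciprocal of a Schur complement $s(x)$, formed from one input $x$ and all the others. The usual argument shows that $s(x)$ concentrates over $x$. We fix $x$ and show that it concentrates over the other inputs, which needs only $\eps_q\to0$. By symmetry its mean does not depend on $x$, and this closes the self-consistent equation. The full proof is in Appendix~\ref{app:rest}.
\end{proof}

\section{Generalization Error for Arbitrary Dot-Product Kernels}
Let the effective regularization $\kappa>0$ be the unique solution of
\begin{equation}\label{eq:kappa}
m=\frac\lambda\kappa+\sum_kN_kL_k,\qquad L_k=\frac{\sigma_k^2}{\sigma_k^2+\kappa}.
\end{equation}
Define
\begin{equation}\label{eq:params}
\theta=\frac{\lambda}{m\kappa},\qquad \gamma=\frac{\Tr L^2}{m},\qquad \cE=\frac1{1-\gamma},\qquad g=f-Lf .
\end{equation}
Thus $g$ is the part of $f$ that is not learned, and $\cE\le1/\theta$ is the noise amplification factor. The learning curve of \cite{sollich,bcp,simon} and its empirical version are
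\begin{align}
\LC&=\|g\|^2+(\cE-1)\big(\sigma_\epsilon^2+\|g\|^2\big),\label{eq:LC}\\
\hLC&=\|g\|^2+(\cE-1)\Big(\sigma_\epsilon^2+\frac1m\sum_{i=1}^mg(x_i)^2\Big).\label{eq:hLC}
\end{align}
We can now state the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $b$, and for each $\tau\in(0,1/4]$ there are $C,c,c'>0$ depending only on $\tau$, with the following property. For any $d,m,K,\lambda$, put
\[
\Delta=\begin{cases}C\,\cE^b\,m^{-1/2+\tau}&\text{if }m\le e^{cd},\\[2pt]
C\,(\theta^{-1}\log m)^b\,e^{-c'd}&\text{if }m>e^{cd}\text{ and }\lambda>0.\end{cases}
\]
Then there is an event $\Omega$, determined by $X$, on which $K(X,X)+\lambda$ is invertible, such that for every $f\in L^2$ and every $\sigma_\epsilon$,
\begin{equation}\label{eq:main}
\PP(\Omega^c)\le\Delta\qquad\text{and}\qquad \E\big[\mathbf 1_\Omega\,|\Err-\hLC|\big]\le\Delta\cdot\LC .
\end{equation}
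\end{theorem}

\subsection{Interpretations}
\paragraph{The Rate.} The bound is relative to $\LC$, so it is informative however small the test error is. In the first range, the kernel and the ridge affect the accuracy only through $\cE$. The theorem therefore describes peaks whose height grows like a small power of $m$.

The exponent $1/2$ cannot be improved. Take $K\equiv1$, $\lambda=m$, $\sigma_\epsilon=0$ and $f(x)=1+\sqrt d\,e_1^\top x$. Let $\bar Z$ be the sample mean of $\sqrt d\,e_1^\top x_i$, which has order $m^{-1/2}$. Then $\Err=1+(1-\bar Z)^2/4$, whereas $\cE=1+O(1/m)$ and $\hLC=5/4+O_{\PP}(1/m)$.

\paragraph{The Empirical Term.} We have $\E\,\hLC=\LC$ and $\E|\hLC-\LC|\le(\cE-1)m^{-1/2}\|g\|_4^2$. In general, when $\Delta\to0$, the ratio $\Err/\LC$ tends to one in probability if and only if $\hLC/\LC$ does. The validity of the classical formula thus reduces to a scalar law of large numbers.

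That law can fail. Let $\sigma_\epsilon=0$ and $f=m\mathbf 1_A$ with $\sigma(A)=m^{-2}$. With probability at least $1-1/m$ all labels vanish, and then $\Err=1$. But $\ip f{Lf}\le m\|f\|_1^2=1/m$, so $\LC=\cE(1+O(1/m))$. Hence Theorem~\ref{thm:main} would be false with $\LC$ in place of $\hLC$.

In the setting of \cite{xiao} the energy in each degree does not depend on $d$, and this rules out such spikes.

\begin{corollary}\label{cor:det}
Fix $r\ge1$, $\lambda\ge0$, $\sigma_\epsilon$, and square-summable sequences $(\hat h_k)_{k\ge1}$, $(\hat F_k)_{k\ge1}$. Assume $\hat h_1,\dots,\hat h_r\ne0$ and $\lambda+\hat h_{>r}^2>0$. For each $d$ let $f=\sum_{k\ge1}f_k$ be any deterministic function with $\|f_k\|^2=\hat F_k^2$. If $d\to\infty$ and $N(d,r)/m\to\alpha\in(0,\infty)$, then in probability
\[
\Err\to\chi_B\hat F_r^2+\hat F_{>r}^2+\chi_V\big(\hat F_{>r}^2+\sigma_\epsilon^2\big),
\]
where
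\[
\chi_B=\int\frac{\mu_\alpha(dt)}{(1+\xi t)^2},\qquad \chi_V=\alpha\xi^2\int\frac{t\,\mu_\alpha(dt)}{(1+\xi t)^2},\qquad \xi=\frac{\hat h_r^2}{\alpha(\lambda+\hat h^2_{>r})}.
\]
\end{corollary}

\paragraph{The Whole Curve.} Multiplying \eqref{eq:kappa} by $\kappa$ gives $m\kappa\le\lambda+h(1)$, so $1/\theta\le1+h(1)/\lambda$. When $h(1)/\lambda$ is bounded, Theorem~\ref{thm:main} therefore applies up to $m=\exp(e^{c''d})$ for some $c''>0$. Mild regularity of $h$ removes this last restriction.

\begin{corollary}\label{cor:all}
Suppose that $h(1)\le H\lambda$ and $h(1)-h(\cos\phi)\le H\lambda\phi^a$ on $[0,\pi]$, where $0<a\le1$. Then \eqref{eq:main} holds for all $d,m\ge3$ with $\Delta=C(m^{-1/2+\tau}+e^{-cd})$, where $C,c>0$ depend only on $\tau,H,a$.
\end{corollary}

This covers the Gaussian, Laplace and ReLU neural tangent kernels with any fixed $\lambda>0$, from $m\ll d$ to $m\to\infty$.

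\subsection{Proof Sketch}
The complete argument is in Appendix~\ref{app:gen}. We introduce two artificial regularizers: $z_1$ caps the large eigenvalues of the kernel, and $z_2$ increases the ridge.

\paragraph{The regularized problem.} When $z_1,z_2$ are not too small, all resolvents are bounded deterministically. The argument behind Theorem~\ref{thm:mp} then computes their quadratic forms with error of order $\eps_q$.

\paragraph{Removing the regularizers.} We add or delete a small fraction of the sample. This yields a resolvent bound that is better than the one the regularizers provide. As a result, the resolvent extends holomorphically to a neighborhood of $z=0$.

\paragraph{Extrapolation.} The bias is a derivative at $z=0$. Chebyshev interpolation recovers it from $O(\log m)$ regularized problems, at a cost that is polynomial in $\log m$. The variance is an average of leave-one-out biases.

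\medskip
Several of these tools are borrowed. Leave-one-out martingales are classical \cite{bs}. Block resolvents and Ward identities come from the theory of local laws \cite{ky}, and risks are obtained by differentiating a perturbed resolvent in \cite{hmrt,cm}. Lemma~\ref{lem:sample} is the sampling bound used in the analysis of Nystr\"om approximation \cite{bach,am}. Polynomial inequalities are used in a related way in \cite{cgtv}.

\section{Convolutional Kernels}
Let the input consist of $p$ independent patches, each uniform on $\sS_{d_0-1}$, with $d_0\ge3$. Consider any continuous positive semidefinite kernel that is a function of the $p$ inner products between corresponding patches. This includes the NNGP and neural tangent kernels of the deep convolutional networks in \cite[Section 5]{xiao}. The eigenspaces are indexed by $\mathbf k\in\mathbb N^p$ and have dimension $N_{\mathbf k}=\prod_iN(d_0,k_i)$. With $\mathbf k$ in place of $k$, the definitions \eqref{eq:kappa}--\eqref{eq:hLC} carry over.

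\begin{theorem}\label{thm:cnn}
For these kernels, \eqref{eq:main} holds with $\Delta=C\cE^bm^{-1/2+\tau}$ whenever $m\le e^{cd_0}$. The constants $C,c>0$ depend only on $\tau\in(0,1/4]$.
\end{theorem}

For a deep network, several eigenspaces can be critical at the same scale. The treatment of that case in \cite{xiao} relies on an assumption of asymptotic freeness, which Theorem~\ref{thm:cnn} does not need.

\section{Conclusion}
On the high-dimensional sphere, the Gaussian prediction for the learning curve needs neither polynomial scaling, nor a spectral gap, nor random labels. With one empirical term, it holds for all kernels and label functions, with the optimal exponent. Some limitations remain. We have not optimized $b$, so the tallest peaks are not resolved. The ridgeless case is open for $m>e^{cd}$. Finally, the proof uses a transitive symmetry of the input distribution, and it would be useful to replace this by an approximate condition.

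\appendix
\section{Appendix Guidelines}
Appendix~\ref{app:deloc} proves Lemma~\ref{lem:deloc}. Appendix~\ref{app:gen} proves a general theorem for invariant kernels on homogeneous spaces. Appendix~\ref{app:rest} deduces Theorems~\ref{thm:mp}--\ref{thm:cnn} and the two corollaries.

\section{Proof of Lemma~\ref{lem:deloc}}\label{app:deloc}
\paragraph{Part (a).} We use Beckner's inequality \cite{beckner}: for $q\ge2$,
\begin{equation}\label{eq:beckner}
\|u\|_q^2\le\sum_k(q-1)^k\|u_k\|^2 .
\end{equation}
Put $\delta=q^{-1/\tau}$. Let $u=L^{1/2}u_0$ with $\|u_0\|=1$. Write $u=u'+u''$, where $u'$ contains the degrees $k\le\delta d$.

Multilinear monomials are harmonic, so $N_k\ge\binom dk\ge(d/k)^k$ for $1\le k\le d$. For $k\le\delta d$ this gives $q^k\le N_k^\tau$. Since $L_k\le\min(1,m/N_k)$, we get $L_kq^k\le m^\tau$, and so $\|u'\|_q\le m^{\tau/2}$.

The sequence $N_k$ is nondecreasing, so for $k>\delta d$ we have $N_k\ge N_{\lceil\delta d\rceil}\ge2^{\delta d}$. Therefore
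\[
\|u''\|_q^q\le\|u''\|_\infty^{q-2}\|u''\|^2\le m^{q/2-1}\cdot m2^{-\delta d}.
\]
This is at most $1$ if $m\le e^{cd}$ with $c=\delta/q$. Thus $\eps_q\le2m^{-1/2+1/q+\tau/2}$, which proves (a).

\paragraph{A pointwise bound.} We claim that for $d\ge8$,
\begin{equation}\label{eq:pointwise}
|P_k(\cos\phi)|\le C\sqrt d\,(1+t^2)^{-d/32},\qquad t=\frac{k\sin\phi}{d},
\end{equation}
with $C$ absolute. By parity we may assume $\phi\in[0,\pi/2]$. Laplace's integral formula states that
\[
P_k(\cos\phi)=c_d\int_{-1}^1(\cos\phi+i\zeta\sin\phi)^k(1-\zeta^2)^{(d-4)/2}\,d\zeta,\qquad c_d\le C\sqrt d .
\]
Fix $y\in[0,1/2]$ and move the contour to $\zeta=a+iyw$, where $a\in[-1,1]$ and $w=1-a^2$. This path has length at most $3$. It stays in the unit disc, because $|\zeta|^2\le1-3w/4$. On it,
\begin{align*}
|1-\zeta^2|&=w\,|1+y^2w-2iay|\le w(1+2y^2),\\
|\cos\phi+i\zeta\sin\phi|^2&\le1-\tfrac34w\sin^2\phi-2yw\sin\phi\cos\phi\le1-yw\sin\phi .
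\end{align*}
So the integrand has modulus at most $[(1+2y^2)we^{-tyw}]^{(d-4)/2}$. If $t\le2$, take $y=t/4$, and the bracket is at most $e^{-t^2/8}$. If $t>2$, take $y=1/2$, and the bracket is at most $3/(et)$. In both cases it is at most $(1+t^2)^{-1/8}$. Since $(d-4)/2\ge d/4$, the claim follows.

\paragraph{Part (b).} The operator $L$ has kernel $\sum_kL_kN_kP_k(x^\top x')$, and $\|L^{1/2}\|_{2\to q}^2=\|L\|_{q'\to q}$, where $q'$ is the conjugate exponent. Young's inequality with $q=2p$ gives
\begin{equation}\label{eq:young}
\eps_{2p}^2\le m^{1/p-1}\sum_kL_kN_k\|P_k\|_p ,
\end{equation}
where $\|P_k\|_p$ is the norm of $x\mapsto P_k(e_1^\top x)$.

By \eqref{eq:epsq} we may assume that $d$ is large. We have $N_{\le k}\le2\binom{k+d-1}{d-1}$. Choose $\delta=\delta(c)\in(0,1)$ so small that $N_{\le\delta d}\le e^{cd/2}\le\sqrt m$. For $k>\delta d$ the same bound gives $N_{\le k}\le(Ck/(\delta d))^{d-1}$.

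Let $p=32A$ with $A\ge1$. The angle $\phi$ has density at most $C\sqrt d\sin^{d-2}\phi$. We also have $t(1+t^2)^{-A}\le A^{-1/2}$ and $\int_0^\pi(1+t^2)^{-1}d\phi\le\pi d/k$. Hence \eqref{eq:pointwise} yields
\[
\|P_k\|_p^p\le\pi(C\sqrt d)^{p+1}A^{-(d-2)/2}(d/k)^{d-1}.
\]
For $A=A(\delta)$ large and $d$ large, this is at most $2^{-d}/N_{\le k}$ for all $k>\delta d$.

Since $N_{\le k}\ge\sum_{j\le k}L_jN_j$, we have
\[
\sum_kL_kN_kN_{\le k}^{-1/p}\le\int_0^mt^{-1/p}dt\le2m^{1-1/p}.
\]
For the degrees $k\le\delta d$ we use $\|P_k\|_p\le1$. Then \eqref{eq:young} gives $\eps_{2p}^2\le m^{1/p-1/2}+2\cdot2^{-d/p}$, which proves (b). \qed

\section{Generalization}\label{app:gen}
\subsection{Setup}
Let a compact group act continuously and transitively on a compact metric space, with invariant probability measure $\sigma$. Let $K$ be a continuous, invariant, positive semidefinite kernel with integral operator $T$. Put $L=T(T+\kappa)^{-1}$, where $m=\lambda/\kappa+\Tr L$. We keep the definitions \eqref{eq:epsq} and \eqref{eq:params}--\eqref{eq:hLC}.

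\begin{theorem}\label{thm:general}
Let $q\ge4$ and $\eps\ge\max(\eps_q(L),m^{-1/2})$. Suppose that either
\[
\text{(i) }\lambda>0\text{ and }\nu=1/\theta,\qquad\text{or}\qquad\text{(ii) }\eps^q\le m^{-16}\text{ and }\nu=\cE .
\]
Then \eqref{eq:main} holds with $\Delta=C_q(\nu\log m)^b\eps$, where $b$ is absolute.
\end{theorem}

If $\Delta\ge1$ we can take $\Omega=\emptyset$, so we assume $\eps\le1$. Dividing $K$ and $\lambda$ by $\kappa$ does not change the predictor, so we also assume $\kappa=1$. Then
\[
L=T(1+T)^{-1},\qquad\theta=\lambda/m=1-\Tr L/m,\qquad f=g+Tg,\qquad\nu\ge\cE.
\]
For bounded $\varphi$, Mercer's theorem shows that $T\varphi(T)$ has a continuous invariant kernel. By transitivity, the diagonal of this kernel is constant and equals the trace.

For $u$ in the range of $L^{1/2}$, let $\|u\|_L=\min\{\|u_0\|:u=L^{1/2}u_0\}$. Such functions are continuous, and
\begin{equation}\label{eq:norms}
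\|u\|\le\|u\|_L,\qquad\|u\|_q\le\eps m^{1/2-1/q}\|u\|_L,\qquad\|u\|_4^2\le\eps\sqrt m\,\|u\|_L^2 .
\end{equation}
The third bound follows from the first two by H\"older's inequality.

We first record how the fixed point responds to perturbations.

\begin{lemma}\label{lem:fixed}
Let $\omega=c_0/\nu^2$, with $c_0$ a small absolute constant. For complex $z=(z_1,z_2)$ and $\beta$ with $|z_1|,|z_2|,|\beta-1|\le\omega$, the equation
\begin{equation}\label{eq:fixed}
s=\theta+z_2+\tfrac1m\Tr L(1+wL)^{-1},\qquad w=z_1+\beta/s-1,
\end{equation}
has a holomorphic solution $s_*(z,\beta)$ with $|s_*-1|\le1/8$ and $|w|\le1/2$. It is real for real arguments. Moreover $s_*(0,1)=1$ and $\partial_{z_1}s_*(0,1)=1-\cE$.
\end{lemma}
\begin{proof}
For $|s-1|\le1/8$ we have $|w|\le1/2$ and $w=1-s+O(\omega+|s-1|^2)$. The right side of \eqref{eq:fixed} equals $1-\gamma w+O(\omega+|w|^2)$. So the two sides differ by $(s-1)/\cE+O(\omega+|s-1|^2)$, with absolute constants. Apply Rouch\'e's theorem on the circle $|s-1|=c_1/\nu$, choosing first $c_1$ and then $c_0$ small. There is exactly one root inside. It is therefore holomorphic in the parameters, and real when they are real. Differentiating at $(0,1)$ gives $\partial_{z_1}s_*=-\gamma(1-\partial_{z_1}s_*)$, which is the last claim.
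\end{proof}

\subsection{Structure of the Regularized Empirical Kernel}\label{app:reg}
For $z\in[0,\infty)^2$ put $T_z=T(1+z_1T)^{-1}$ and $\theta_z=\theta+z_2$, and assume $\theta_z>0$. Let $k_x$ be the kernel of $T_z$ with one argument fixed at $x$.

Consider $n\le2m$ iid inputs. The normalization below uses $m$, whatever the value of $n$. Write $\Phi u=(u(x_i)/\sqrt m)_{i\le n}$ and $T_z\Phi^*a=m^{-1/2}\sum_ia_ik_{x_i}$, and define
\[
M=(\Phi T_z\Phi^*+\theta_z)^{-1},\qquad B=T_z\Phi^*M,\qquad G=T_z-B\Phi T_z .
\]
The \emph{residual} of a function $f$ is $\res=f-B\Phi f$. Let $c_x$ be the residual of $k_x$, so that $c_x(x')$ is the kernel of $G$. Put $s(x)=\theta_z+c_x(x)/m$.

A superscript $(i)$ means that $x_i$ is left out, and $s_i=s^{(i)}(x_i)$. Block inversion gives
\[
M=M^{(i)}+\pi\pi^*/s_i,\qquad\pi=e_i-M^{(i)}\Phi^{(i)}k_{x_i}/\sqrt m,
\]
where $M^{(i)}$ is padded with zeros. We have $\ip\pi{\Phi f}=\res^{(i)}(x_i)/\sqrt m$ and $T_z\Phi^*\pi=c^{(i)}_{x_i}/\sqrt m$. Therefore
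\begin{gather}
M_{ii}=\frac1{s_i},\qquad Be_i=\frac{c^{(i)}_{x_i}}{\sqrt m\,s_i},\qquad(M\Phi f)_i=\frac{\res^{(i)}(x_i)}{\sqrt m\,s_i},\label{eq:loo1}\\
\res=\res^{(i)}-\frac{\res^{(i)}(x_i)}{ms_i}c^{(i)}_{x_i},\qquad
\ip{\Phi f}{M\Phi f}=\ip{\Phi f}{M\Phi f}^{(i)}+\frac{\res^{(i)}(x_i)^2}{ms_i}.\label{eq:loo2}
\end{gather}

Fix $\Lambda\ge1$. Call $z\in[0,\omega]^2$ \emph{regular} if $T_z\preceq\Lambda L$ and $\theta_z\ge1/\Lambda$. Every $z\in[1/\Lambda,\omega]^2$ is regular. We write $A\lesssim A'$, or $A=O_\Lambda(A')$, if $|A|\le C_q\Lambda^CA'$ with an absolute exponent $C$.

With $\Psi=\Phi T_z^{1/2}$ we have
\[
G=T_z^{1/2}(1+\Psi^*\Psi/\theta_z)^{-1}T_z^{1/2},\qquad B=T_z^{1/2}\Psi^*(\Psi\Psi^*+\theta_z)^{-1}.
\]
Also $k_x$ is the image under $T_z^{1/2}$ of a vector of squared norm $\Tr T_z$. Hence, for regular $z$ and every sample,
\begin{equation}\label{eq:apriori}
\|Gu\|_L\le\Lambda\|u\|,\quad\|Ba\|_L\le\Lambda\|a\|,\quad\|c_x\|_L\le\Lambda\sqrt m,\quad 0\le s(x)-\theta_z\le\Lambda,\quad\tfrac1\Lambda\le\theta_z\le2.
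\end{equation}

Let $\E_i$ denote expectation given $x_1,\dots,x_i$, and $\E_{x_i}$ expectation over $x_i$ alone. For martingale differences $d_i$ we use three standard inequalities \cite{burk,vbe}:
\begin{align}
\E\Big|\sum d_i\Big|^p&\le C_p\,\E\Big(\sum\E_{i-1}d_i^2\Big)^{p/2}+C_p\sum\E|d_i|^p&&(p\ge2),\label{eq:m1}\\
\E\Big|\sum d_i\Big|^p&\le2\sum\E|d_i|^p&&(1\le p\le2),\label{eq:m2}\\
\E\Big|\sum d_i\Big|&\le C\,\E\Big(\sum\E_{i-1}d_i^2\Big)^{1/2}.\label{eq:m3}
\end{align}
By invariance, $\bar s_n=\E s(x)$ does not depend on $x$.

\begin{lemma}\label{lem:s}
Let $z$ be regular.
\begin{enumerate}
\item[(a)] For every $x$ and $t\ge0$, $\ \|s(x)-\bar s_n\|_{L^{q/2}(\PP)}\lesssim\eps$ and $\log\E e^{t(s(x)-\bar s_n)}\lesssim t^2\eps^2$.
\item[(b)] Let $\beta$ be real, with $|\beta-1|\le\omega$ and $|n-\beta m|\le1$, and let $s_*=s_*(z,\beta)$. Then $|\bar s_n-s_*|\lesssim\eps$, and for every $f\in L^2$,
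\begin{equation}\label{eq:mean}
\E\ip{\Phi f}{M\Phi f}=\beta\ip f{(s_*+\beta T_z)^{-1}f}+O_\Lambda(\eps\|f\|^2).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:loo2},
\[
W_i:=s^{(i)}(x)-s(x)=\frac{c_x^{(i)}(x_i)^2}{m^2s_i}\ge0 .
\]
By \eqref{eq:norms} and \eqref{eq:apriori}, whatever the other inputs are,
\[
\E_{x_i}W_i\lesssim1/m,\qquad\E_{x_i}W_i^2\lesssim\eps^2/m,\qquad(\E_{x_i}W_i^{q/2})^{2/q}\lesssim\eps^2m^{-2/q}.
\]
With $U_i=\E_iW_i$ we have $s(x)-\bar s_n=\sum_i(\E_{i-1}U_i-U_i)$. The moment bound follows from \eqref{eq:m1}. Since $U_i\ge0$, we have $e^{-tU_i}\le1-tU_i+t^2U_i^2/2$, and hence
\[
\E_{i-1}e^{t(\E_{i-1}U_i-U_i)}\le\exp\big(t^2\,\E_{i-1}U_i^2/2\big).
\]
Iterating over $i$ gives the second bound.

(b) Let $\|f\|=1$ and define $\psi(x)=\E[\res^{(n)}(x)/s^{(n)}(x)]$. By \eqref{eq:loo1} and exchangeability,
\[
\E\ip{\Phi f}{M\Phi f}=\tfrac nm\ip f\psi,\qquad\E\res=f-\tfrac nmT_z\psi .
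\]
By \eqref{eq:apriori}, $\E\|\res^{(n)}\|^2\lesssim1$, and so $\|\psi\|\lesssim1$. Part (a) and $\bar s_{n-1}-\bar s_n=\E W_n\lesssim1/m$ give $\E(\bar s_n/s^{(n)}(x)-1)^2\lesssim\eps^2$ for every $x$. The Cauchy--Schwarz inequality at each $x$ then gives
\[
\|\bar s_n\psi-\E\res^{(n)}\|^2\lesssim\eps^2\,\E\|\res^{(n)}\|^2\lesssim\eps^2 .
\]
By \eqref{eq:loo2}, $\E\|\res-\res^{(n)}\|\lesssim m^{-1/2}\le\eps$. Thus $\|(\bar s_n+\beta T_z)\psi-f\|\lesssim\eps$. This proves \eqref{eq:mean} with $\bar s_n$ in place of $s_*$.

Apply this version to $f=k_x$. Here $\|k_x\|^2\lesssim m$ and $c_x(x)=\Tr T_z-\ip{\Phi k_x}{M\Phi k_x}$. After division by $\bar s_n$ we obtain
\[
1=\frac{\theta_z}{\bar s_n}+\frac1m\Tr T_z(\bar s_n+\beta T_z)^{-1}+O_\Lambda(\eps).
\]
Since $sT_z(s+\beta T_z)^{-1}=L(1+wL)^{-1}$, the number $s_*$ solves this equation with no error term. Both terms on the right decrease in $\bar s_n$, so $\theta_z|1/\bar s_n-1/s_*|\lesssim\eps$. Hence $|\bar s_n-s_*|\lesssim\eps$, and \eqref{eq:mean} follows.
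\end{proof}

On $L^2\oplus\mathbb R^n$ define
\[
R(z)=\begin{pmatrix}G&-B\\B^*&M\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
The operator $JR(z)$ is symmetric. The next lemma computes its quadratic forms using only second moments of $g$.

\begin{lemma}\label{lem:iso}
Let $z$ be regular and $n\in\{m-1,m\}$. Put $s_*=s_*(z,1)$ and $\bar G=s_*T_z(s_*+T_z)^{-1}$. For deterministic $u,g$ with $\|u\|,\|g\|\le1$, and $y=(u,\Phi g)$,
\[
\E\Big|\ip y{JR(z)y}+\frac{\|\Phi g\|^2}{s_*}-\big\langle u-g/s_*,\bar G(u-g/s_*)\big\rangle\Big|\lesssim\eps .
\]
\end{lemma}
\begin{proof}
Let $Z=\ip y{JRy}+\|\Phi g\|^2/s_*$ and $\tilde f=g+T_zu$. Expanding the blocks gives
\[
Z=\ip u{T_zu}-\ip{\Phi\tilde f}{M\Phi\tilde f}+\|\Phi g\|^2/s_* .
\]
By \eqref{eq:mean}, up to an error $O_\Lambda(\eps)$ its mean is
\[
\ip u{T_zu}-\ip{\tilde f}{(s_*+T_z)^{-1}\tilde f}+\|g\|^2/s_*=\big\langle u-g/s_*,\bar G(u-g/s_*)\big\rangle .
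\]
It remains to bound $Z-\E Z=\sum_i(\E_i-\E_{i-1})(Z-Z^{(i)})$.

The residual of $\tilde f$ is $g+v$, where $v=Gu-B\Phi g$. By \eqref{eq:apriori},
\[
\|v^{(i)}\|_L^2\lesssim\Gamma_i:=1+\|\Phi^{(i)}g\|^2,\qquad\E\Gamma_i\le2 .
\]
By \eqref{eq:loo2}, $Z-Z^{(i)}=I_{1i}-I_{2i}-I_{3i}$, where
\[
I_{1i}=\frac{g(x_i)^2}m\Big(\frac1{s_*}-\frac1{s_i}\Big),\qquad I_{2i}=\frac{2g(x_i)v^{(i)}(x_i)}{ms_i},\qquad I_{3i}=\frac{v^{(i)}(x_i)^2}{ms_i}.
\]
We show that each of the three resulting martingales has $L^1$ norm $O_\Lambda(\eps)$.

\emph{Estimate $I_1$.} Condition on $x_i$ and apply Lemma~\ref{lem:s}. This gives $\E|I_{1i}|\lesssim\eps/m$, and the triangle inequality suffices.

\emph{Estimate $I_2$.} Let $1/p=1/2+1/q$, so that $1<p<2$. H\"older's inequality and \eqref{eq:norms} give $\E_{x_i}|I_{2i}|^p\lesssim\eps^p\Gamma_i^{p/2}/m$. Now apply \eqref{eq:m2}.

\emph{Estimate $I_3$.} By \eqref{eq:norms}, $(\E_{x_i}I_{3i}^2)^{1/2}\lesssim\eps m^{-1/2}\Gamma_i$. Minkowski's integral inequality, applied to the average over $x_{i+1},\dots,x_n$, gives
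\[
\big(\E_{i-1}(\E_iI_{3i})^2\big)^{1/2}\lesssim\eps m^{-1/2}\,\E_{i-1}\Gamma_i\le\eps m^{-1/2}\big(2+\|\Phi g\|^2\big).
\]
Now apply \eqref{eq:m3} and $\E\|\Phi g\|^2\le1$.
\end{proof}

\subsection{Reduction I: Removing the Regularizers}
From now on set
\[
t=50\log m,\qquad\eta=\frac{\omega}{64t},\qquad\Lambda=C_0(\nu\log m)^3,
\]
with $C_0$ a large absolute constant. Take $b$ and $C_q$ in Theorem~\ref{thm:general} large. Since we may assume $\Delta<1$, we then have $\Lambda\le\eps^{-1/2}\le m^{1/4}$, and each implicit factor in Lemma~\ref{lem:s} is at most $\eps^{-1/2}/8$. In particular, at regular $z$,
\begin{equation}\label{eq:tails}
\PP(s(x)>2)\le m^{-7},\qquad\PP(s(x)<1/2)\le\eps^{q/4}\qquad\text{if }|n-m|\le\omega m .
\end{equation}
Indeed, $|\bar s_n-1|\le1/4$ by Lemmas~\ref{lem:fixed} and \ref{lem:s}(b). The first bound is then Chernoff's bound with parameter $\eps^{-1/2}$. The second is Markov's inequality for the moment of order $q/2$.

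\begin{lemma}\label{lem:sample}
Let $\xi_1,\dots,\xi_j$ be iid vectors in a separable Hilbert space, with $j\le m$ and $\|\xi_i\|^2\le2$. Let $\Sigma=j\,\E\xi_1\xi_1^*$. With probability at least $1-8m^{-4}$, we have $\Sigma\preceq2\sum_i\xi_i\xi_i^*+2t$.
\end{lemma}
\begin{proof}
By compressing to an increasing sequence of subspaces, it suffices to treat finite dimension. We use the intrinsic Bernstein inequality \cite[Theorem 7.7.1]{tropp}. It states that if $X_i$ are independent centered symmetric matrices with $X_i\preceq\ell$ and $\sum\E X_i^2\preceq V$, then for $a\ge\|V\|^{1/2}+\ell/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge a\Big)\le\frac{4\Tr V}{\|V\|}\exp\Big(\frac{-a^2/2}{\|V\|+\ell a/3}\Big).
\]
Let $A_i=(\Sigma+2t)^{-1/2}\xi_i\xi_i^*(\Sigma+2t)^{-1/2}$, $X_i=\E A_i-A_i$ and $\ell=1/t$. Then $\sum\E X_i^2\preceq t^{-1}\sum\E A_i$, and the right side has norm at most $1/t$ and trace at most $j/t^2$. Raise its top eigenvalue to $1/t$ to obtain $V$. With $a=1/2$, the probability above is at most $4(j+1)e^{-t/10}\le8m^{-4}$. Outside that event, $\Sigma-\sum\xi_i\xi_i^*\preceq(\Sigma+2t)/2$.
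\end{proof}

\begin{lemma}\label{lem:cond}
Let $n\in\{m-1,m\}$. The event $\Omega_0=\{\|R(\eta,\eta)\|\le1/(2\eta)\}$ has probability at least $1-20m^{-3}$. On it, $R$ extends holomorphically to a neighborhood of the polydisc $|z_1|,|z_2|\le\eta/2$, and $\|R\|\le2/\eta$ on the polydisc. Moreover $K(X,X)+\lambda$ is invertible, and the blocks of $R(0)$ are given by the formulas of Appendix~\ref{app:reg} with $z=0$.
\end{lemma}
\begin{proof}
We first work at the regular point $z=(\eta,\eta)$. Put $j=\lfloor\omega m/2\rfloor\ge\omega m/4$.

\emph{Bounding $G$ by adding points.} Let $G_0$ and $s_0$ be built from the first $n-j$ inputs. Define $\xi_x\in L^2$ by $\ip{\xi_x}u=(G_0^{1/2}u)(x)/\sqrt m$. Then
\[
\|\xi_x\|^2=s_0(x)-\theta_z\le\Lambda,\qquad\int\xi_x\xi_x^*\,d\sigma(x)=G_0/m .
\]
Taking the Schur complement that defines $G$ in two stages gives
\[
G=G_0^{1/2}(1+\Xi/\theta_z)^{-1}G_0^{1/2},\qquad\Xi=\sum_{i>n-j}\xi_{x_i}\xi_{x_i}^* .
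\]
By \eqref{eq:tails} and Markov's inequality, $\sigma\{s_0>2\}\le m^{-3}$ with probability at least $1-m^{-4}$. Condition on the first $n-j$ inputs, and apply Lemma~\ref{lem:sample} to $\xi_{x_i}\mathbf 1\{s_0(x_i)\le2\}$. The truncation changes $\Sigma$ by at most $j\Lambda m^{-3}\le1$ in norm. Hence
\[
\tfrac\omega4G_0\preceq2\Xi+2t+1\preceq3t(1+\Xi/\theta_z).
\]
So $\|G\|\le12t/\omega$ with probability at least $1-9m^{-4}$.

\emph{Bounding $M$ by deleting points.} In case (i), $\|M\|\le1/\theta\le16t/\omega$ always. In case (ii), let $M_0$ be built from $n+j$ iid inputs. By \eqref{eq:loo1} and \eqref{eq:tails}, all its diagonal entries are at most $2$ with probability at least $1-2m^{-3}$.

Draw indices $i_1,\dots,i_j$ uniformly with replacement, and enlarge them to a set $D$ of exactly $j$ indices, all independently of the inputs. The $n$ inputs outside $D$ are iid, so we may build $M$ from them. This $M$ is the Schur complement of the $D\times D$ block of $M_0$. Padded with zeros, it equals $M_0^{1/2}\Pi M_0^{1/2}$, where $\Pi$ projects onto the orthogonal complement of $\{M_0^{1/2}e_i:i\in D\}$.

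Let $\xi_l=M_0^{1/2}e_{i_l}$ and $\Xi=\sum_l\xi_l\xi_l^*$. Since $\Xi$ vanishes on the range of $\Pi$, we have $\Pi\preceq(1+\Xi)^{-1}$. Lemma~\ref{lem:sample}, applied conditionally on the inputs, gives
\[
\tfrac\omega8M_0\preceq\tfrac j{n+j}M_0\preceq2t(1+\Xi).
\]
So $\|M\|\le16t/\omega$ with probability at least $1-10m^{-3}$.

\emph{The whole resolvent.} For $z\in(0,\infty)^2$, elimination shows that $(v,a')=R(z)(u,a)$ is the unique solution of
\begin{equation}\label{eq:system}
v=T(u-z_1v)-T\Phi^*a',\qquad\theta a'-\Phi v=a-z_2a' .
\end{equation}
Here $v=T^{1/2}v_0$ with $v_0=T^{1/2}(u-z_1v)-(\Phi T^{1/2})^*a'$, so $\|v_0\|^2=\ip v{u-z_1v}-\ip{\Phi v}{a'}$. Substituting for $\Phi v$ gives
\[
\|v_0\|^2+z_1\|v\|^2+\theta_z\|a'\|^2=\ip uv+\ip a{a'}=\ip u{Gu}+\ip a{Ma}.
\]
At $z=(\eta,\eta)$, the two bounds above therefore give $\eta\|R\|^2\le16t/\omega=1/(4\eta)$. This proves the bound on the probability of $\Omega_0$.

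Let $D_z=\mathrm{diag}(z_1,z_2)$ and $R_\eta=R(\eta,\eta)$. The system \eqref{eq:system} depends on $z$ and $(u,a)$ only through $(u,a)-D_z(v,a')$. Hence
\begin{equation}\label{eq:neumann}
\big(1+R_\eta(D_z-\eta)\big)R(z)=R_\eta .
\end{equation}
On $\Omega_0$ we have $\|R_\eta(D_z-\eta)\|\le3/4$ throughout the polydisc. The Neumann series gives the extension and its bound. Finally, $M$ stays bounded as $z\downarrow0$. So $\Phi T\Phi^*+\theta=(K(X,X)+\lambda)/m$ is invertible, and all the blocks converge.
\end{proof}

\subsection{Reduction II: Reducing the Test Error to Regular Points}
Let $\rho=\eta/8$ and $p=\lceil\log_2m\rceil$. Let $\zeta_l=\rho\sin^2\frac{(2l-1)\pi}{4p}$, for $1\le l\le p$, be the Chebyshev nodes of $[0,\rho]$. Since $\zeta_l\ge\rho/(4p^2)\ge1/\Lambda$, the points $(\zeta_l,\zeta_l)$ and $(2\zeta_l,\zeta_l)$ are regular.

\begin{lemma}\label{lem:cheb}
If $F$ is holomorphic near the disc $|\zeta|\le2\rho$, and $|F|\le A$ on that disc, then
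\[
|F(0)|+\rho|F'(0)|\le6p^3\Big(\sum_l|F(\zeta_l)|+\frac{2A}m\Big).
\]
\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $p-1$. Cauchy's estimates give $|F-P|\le2^{1-p}A\le2A/m$ on $[0,\rho]$. Expand $P$ in the Chebyshev polynomials of $[0,\rho]$. By discrete orthogonality, each coefficient has modulus at most $2\max_l|P(\zeta_l)|$. At $0$, the $k$th Chebyshev polynomial has modulus $1$ and its derivative has modulus $2k^2/\rho$. Summing over $k<p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Omega$ be the intersection of the event $\Omega_0$ for the full sample with the events $\Omega_0^{(i)}$ for the $m$ leave-one-out samples. Then $\PP(\Omega^c)\le40m^{-2}\le\Delta$. On $\Omega$, with all operators taken at $z=0$,
\begin{equation}\label{eq:bv}
\Err=\|\res\|^2+\frac{\sigma_\epsilon^2}m\sum_i\|Be_i\|^2 .
\end{equation}

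\emph{The bias.} Let $n\in\{m-1,m\}$ and $y_z=((1-z_1)g,\Phi g)$. Write $s_*=s_*(z,1)$ and $w=z_1+1/s_*-1$. Extend inner products bilinearly, and define on $\Omega_0$
\[
Q(z)=\ip{y_z}{JR(z)y_z}+\frac{\|\Phi g\|^2}{s_*}-w^2\ip g{L(1+wL)^{-1}g}.
\]
By Lemmas~\ref{lem:fixed} and \ref{lem:cond}, $Q$ is holomorphic near the polydisc, and $|Q|\lesssim\|g\|^2+\|\Phi g\|^2$ on it. Since $(1-z_1)g-g/s_*=-wg$, Lemma~\ref{lem:iso} gives $\E\mathbf 1_{\Omega_0}|Q(z)|\lesssim\eps\|g\|^2$ at regular points of the polydisc.

Apply Lemma~\ref{lem:cheb} to $\zeta\mapsto Q(2\zeta,\zeta)-Q(\zeta,\zeta)$ and take expectations. This gives
\[
\E\mathbf 1_{\Omega_0}|\partial_{z_1}Q(0)|\lesssim\eps\|g\|^2 .
\]
We now compute this derivative. The first component of $R(0)y_0$ is $v=Gg-B\Phi g$. Since $f=g+Tg$, the residual of $f$ is $\res=g+v$. By \eqref{eq:neumann}, $\partial_{z_1}R=-R\,\mathrm{diag}(1,0)R$. We also know that $JR$ is symmetric, that $w=0$ at $z=0$, and that $\partial_{z_1}(1/s_*)=\cE-1$ there. Hence
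\[
\partial_{z_1}Q(0)=-2\ip gv-\|v\|^2+(\cE-1)\|\Phi g\|^2 .
\]
We have proved that for every $f\in L^2$,
\begin{equation}\label{eq:bias}
\E\,\mathbf 1_{\Omega_0}\Big|\|\res\|^2-\|g\|^2-(\cE-1)\|\Phi g\|^2\Big|\lesssim\eps\|g\|^2 .
\end{equation}

\emph{The variance.} On $\Omega$, \eqref{eq:loo1} gives $\|Be_i\|^2=M_{ii}^2\|c_{x_i}^{(i)}\|^2/m$. The entry $M_{ii}(z)$ is holomorphic and bounded by $2/\eta$. At regular points, Lemma~\ref{lem:s} gives $\E|M_{ii}-1/s_*|\lesssim\eps$. By Lemma~\ref{lem:cheb} on the line $z=(\zeta,\zeta)$,
\[
\E\mathbf 1_\Omega|M_{ii}(0)^2-1|\lesssim\eps .
\]

Next fix $x$, and apply \eqref{eq:bias} to the sample without $x_i$ and to $f=K(x,\cdot)$. The residual is $c_x^{(i)}$, and $g=\ell_x$, the kernel of $L$ with one argument fixed at $x$. We have $\|\ell_x\|^2=m\gamma$ and $\|\ell_x\|_L^2\le m$. By \eqref{eq:norms},
\[
\E\big|\|\Phi^{(i)}\ell_x\|^2-m\gamma\big|\le\gamma+m^{-1/2}\|\ell_x\|_4^2\le2\eps m .
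\]
Note that $\gamma+(\cE-1)\gamma=\cE-1\ge\gamma$. Integrating over $x=x_i$, which is independent of the other inputs, we get
\[
\E\,\mathbf 1_\Omega\Big|\|c^{(i)}_{x_i}\|^2/m-(\cE-1)\Big|\lesssim\eps(\cE-1).
\]
Since $M_{ii}(0)\lesssim1$ on $\Omega$, the two estimates give
\begin{equation}\label{eq:var}
\E\,\mathbf 1_\Omega\big|\|Be_i\|^2-(\cE-1)\big|\lesssim\eps(\cE-1).
\end{equation}

\emph{All together.} By \eqref{eq:bv}, \eqref{eq:bias} and \eqref{eq:var},
\[
\E\mathbf 1_\Omega|\Err-\hLC|\lesssim\eps\big(\|g\|^2+(\cE-1)\sigma_\epsilon^2\big)\le\eps\,\LC .
\]
The implicit factor is at most $C_q(\nu\log m)^b$, which proves the theorem.
\end{proof}

\section{Proofs of the Main Results}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q$ and $c$ from Lemma~\ref{lem:deloc}(a). If $m\le e^{cd}$, put $\eps=2m^{-1/2+3\tau/4}$. By enlarging $C$ we may assume $m\ge2^{16}$. Then $\eps\le m^{-1/4}$ and $q\ge64$, so case (ii) of Theorem~\ref{thm:general} applies. The factor $m^{\tau/4}$ absorbs $(\log m)^b$. If $m>e^{cd}$, use Lemma~\ref{lem:deloc}(b) and case (i), with $\eps=\max(\eps_q,m^{-1/2})$.
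\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cnn}]
The kernel is invariant under the transitive group $O(d_0)^p$, so it suffices to extend Lemma~\ref{lem:deloc}(a). Inequality \eqref{eq:beckner} tensorizes, with weights $(q-1)^{k_1+\dots+k_p}$. If every $k_i\le\delta d_0$, then $q^{k_1+\dots+k_p}\le N_{\mathbf k}^\tau$. Otherwise $N_{\mathbf k}\ge2^{\delta d_0}$. These are the only facts about multiplicities that the proof of Lemma~\ref{lem:deloc}(a) uses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
Fix $\zeta>0$, and take $h=N_rP_r$ and $\lambda=m\zeta$. Then $\kappa=\zeta+\frac{N_r}m\frac\kappa{1+\kappa}$ stays bounded away from $0$ and $\infty$. So $z=0$ is regular with a constant $\Lambda$. By \eqref{eq:loo1} and Lemma~\ref{lem:s}, for each fixed $q\ge4$,
\[
\E\Big|\frac1m\Tr\Big(\frac1mY_r(X)Y_r(X)^\top+\zeta\Big)^{-1}-\frac1\kappa\Big|=O\big(\eps_q(L)+m^{-1/2}\big).
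\]
We claim that the left side tends to $0$. By passing to subsequences, we may assume that $d\to\infty$ or that $d$ is fixed. In the first case, apply Lemma~\ref{lem:deloc}. In the second, $r\to\infty$ and $m\asymp r^{d-2}$. The classical bound $|P_r(\cos\phi)|\le\min\{1,C_d(r\sin\phi)^{-(d-2)/2}\}$ \cite[Theorem 7.32.2]{szego} gives $\|P_r\|_6^6=O(r^{1-d})$. By \eqref{eq:young}, $\eps_{12}^{12}\le m\|P_r\|_6^6=O(1/r)$.

The limit of $\kappa$ solves $\kappa=\zeta+\alpha\kappa/(1+\kappa)$. This is the Marchenko--Pastur equation: its solution gives $1/\kappa$ as the Stieltjes transform at $-\zeta$ of $(1-\alpha)\delta_0+\alpha\mu_\alpha$ \cite{bs}. Convergence for every $\zeta>0$ implies weak convergence in probability. The theorem follows because $Y_rY_r^\top$ and $Y_r^\top Y_r$ have the same nonzero eigenvalues.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
With $s=m\kappa$, equation \eqref{eq:kappa} reads
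\[
1=\frac\lambda s+\sum_k\frac{\hat h_k^2}{m\hat h_k^2/N_k+s}.
\]
The right side decreases in $s$ and converges pointwise to $(\lambda+\hat h_{>r}^2)/s+\hat h_r^2/(\hat h_r^2/\alpha+s)$. So $m\kappa$ has a positive limit. Hence $L_k\to1$ for $1\le k<r$ and $\sup_{k>r}L_k\to0$. Also $L_r\to\ell$, the root in $(0,1)$ of
\[
\ell=\xi(1-\ell)(1-\alpha\ell).
\]
It follows that $\cE\to(1-\alpha\ell^2)^{-1}<\infty$ and $\|g\|^2\to(1-\ell)^2\hat F_r^2+\hat F_{>r}^2$.

The Marchenko--Pastur equation says that $1-\ell=\int(1+\xi t)^{-1}\mu_\alpha(dt)$. Differentiating the equation for $\ell$ in $\xi$ gives $\xi\ell'=\ell(1-\ell)(1-\alpha\ell)/(1-\alpha\ell^2)$. Therefore
\[
\chi_B=1-\ell-\xi\ell'=\frac{(1-\ell)^2}{1-\alpha\ell^2},\qquad\chi_V=\alpha\xi^2\ell'=\frac{\alpha\ell^2}{1-\alpha\ell^2},
\]
and $\LC$ converges to the stated limit.

By Theorem~\ref{thm:main}, it remains to show that $\hLC-\LC\to0$ in probability. For each $k$, inequality \eqref{eq:beckner} gives $\|g_{\le k}\|_4^2\le3^k\|f\|^2$. Also $\|g^2-g_{\le k}^2\|_1\le2\|f\|\hat F_{>k}$. Thus
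\[
\E\Big|\frac1m\sum_ig(x_i)^2-\|g\|^2\Big|\le3^km^{-1/2}\|f\|^2+4\|f\|\hat F_{>k}.
\]
Let $d\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We have $\cE\le1/\theta\le1+H$, and we may assume $d\ge8$. For $m\le e^{d^2}$ the claim follows from Theorem~\ref{thm:main}.

Let $m>e^{d^2}$. By \eqref{eq:pointwise}, there is an absolute constant $A$ such that $|P_l(\cos\phi)|\le1/2$ whenever $l\sin\phi\ge Ad$. For $k\ge Ad$, take $\phi=\arcsin(Ad/k)$. Then
\[
\hat h_{>k}^2\le2\big(h(1)-h(\cos\phi)\big)\le C\lambda(d/k)^a .
\]
The final bound also holds for $1\le k<Ad$, because $h(1)\le H\lambda$.

Now take $k=\lfloor m^{1/(2d)}\rfloor-1$. We have $N_{\le k}\le(k+1)^d\le\sqrt m$, $L_l\le\sigma_l^2/\kappa$ and $m\kappa\ge\lambda$. So \eqref{eq:epsq} gives
\[
\eps_4^4\le\frac{\Tr L}m\le m^{-1/2}+\frac{\hat h_{>k}^2}\lambda\le Cd\,m^{-a/(2d)} .
\]
Put $u=(\log m)/d\ge d$, so that $\log m\le u^2$. Case (i) of Theorem~\ref{thm:general}, with $q=4$, gives
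\[
\Delta\le Cu^{2b+1}e^{-au/8}\le C'e^{-ad/16}.\qedhere
\]
\end{proof}

\end{document}
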